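# ON THE RATES OF OPTIMAL DEFENSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Swart and Richards found a counter machine strategy for the Prisoner's Dilemma against which no counter machine is optimal. We extend this theorem to a classification of how fast the optimal average payoff can be approached, and by which machines. Against a deterministic pushdown strategy in any finite game, the least possible shortfall over $n$ rounds is bounded, or has order $\log n$, or has order $n^{1/k}$ for an integer $k\ge2$. All these rates occur, and for rational payoffs the rate is computable in polynomial time. Against a real-time one-counter strategy only the rates $1$ and $\sqrt n$ occur. Two real-time counters always suffice for an optimal defense, while a pushdown store can fail even against one counter. Finally, we give a pushdown strategy of rate $\log n$ against which the least shortfall attainable with $r$ real-time counters has order exactly $n^{1/2^{r-1}}$, for every $r\ge1$.

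## 1. INTRODUCTION

In the Prisoner's Dilemma two players, $X$ and $Y$, each choose to cooperate ($C$) or defect ($D$). Figure 1 shows what $X$ receives, where $T>R>P>S$.

| | $Y$ plays $C$ | $Y$ plays $D$ |
|---|---|---|
| $X$ plays $C$ | $R$ | $S$ |
| $X$ plays $D$ | $T$ | $P$ |

Figure 1

Suppose the game is repeated forever and $Y$ uses the following one-counter strategy.

**TOLL:** Cooperate as long as the moves of $X$ fit a succession of blocks $C^{j+1}D^j$, with any $j\ge1$ in each block. After a violation, defect forever.

By playing longer and longer blocks, $X$ brings its average payoff to $(R+T)/2$. It falls behind this pace in two ways. Each block has a fixed cost, and the first half of a long block builds up a large temporary loss. Balancing the two leaves a shortfall of order $\sqrt n$ over $n$ rounds.

Swart and Richards [SWAR86, Theorem 3] used a similar example to prove that some counter machine strategy has no optimal counter machine defense. They also showed that, against a counter machine, an optimal defense can be approximated by finite-state ones whenever it exists. The closest later work is that of Chatterjee and Velner [CHAT17] on mean-payoff pushdown systems. They use pumpable paths to decide, in polynomial time, both strict and non-strict thresholds on the average payoff, and they show that infinite memory can be necessary. The existence of optimal defenses and the computation of their value are essentially contained in that work, and we claim no novelty for either.

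These results concern the limit of the average payoff. Given a deterministic pushdown strategy for $Y$, we consider two finer problems.

1) Determine how slowly the shortfall of $X$ can grow.
2) Determine how many counters $X$ needs to achieve a given growth.

Theorems 1–3 solve the first problem. The possible rates are exactly
$$1,\quad \log n,\quad n^{1/2},\quad n^{1/3},\quad n^{1/4},\ \dots$$
Theorem 3 also shows that no pushdown defense is optimal against TOLL.

Theorems 4 and 5 treat the second problem for machines working in real time. Against one fixed strategy, the best shortfall with $r\ge1$ counters is $\Theta(n^{1/2^{r-1}})$. The lower bound also holds against TOLL, where its case $r=1$ gives the theorem of Swart and Richards. For the class of strategies of rate $n^{1/k}$ we determine, to within one, the number of counters needed to attain that rate.

## 2. TERMINOLOGY

Each player has finitely many moves, and payoffs are real. A *letter* is the pair of moves made in one round. Fix a deterministic strategy $Y$. A *history* is a finite word of letters consistent with $Y$, and a *play* is an infinite one. Each strategy, or *defense*, $X$ produces a play $\pi$, and each play is produced by some defense. We write $\pi_t$ for its first $t$ letters and $\mathrm{pay}(w)$ for the total payoff to $X$ in a word $w$.

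Let $v$ be the supremum over all plays of $\limsup_t \mathrm{pay}(\pi_t)/t$. A defense is *optimal* if its average payoff converges to $v$. Such a defense is value optimal in the sense of [SWAR86]. The *cost* of a word and the *shortfall* of a defense are
$$c(w)=v|w|-\mathrm{pay}(w),\qquad \Delta(n)=\max_{0\le t\le n}c(\pi_t).$$
Thus a defense is optimal exactly when $\Delta(n)=o(n)$.

We say that $Y$ has *rate* $1$ if some defense has bounded shortfall. For an unbounded function $f$, it has *rate* $f$ if some defense has shortfall $O(f(n))$ and there is a $\gamma>0$ such that every defense has $\Delta(n)\ge\gamma f(n)$ for all sufficiently large $n$.

A *pushdown strategy* is a deterministic pushdown automaton that reads the opponent's moves and announces each of its own after finitely many steps. An *$r$-counter strategy* has finitely many states, each labeled with a move, and $r$ nonnegative counters, initially zero. It works in *real time*, making one transition per round. The transition depends on the state, the opponent's move and which counters are zero, and it changes each counter by at most one. A *counter machine* (CM) has $r=1$, and a *finite-state* strategy has $r=0$. Some restriction on time is needed here, since two unrestricted counters can simulate a Turing machine.

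We use two classical facts. First, context-free languages over a one-letter alphabet are regular [GINS62]. Hence a pushdown strategy with constant input has ultimately periodic output. So does the combined machine formed by a finite-state strategy playing against a pushdown strategy.

Second, a counter program that takes a bounded number of steps per round can be run in real time with no additional counters [FISC68]. One stores each counter divided by a large constant and keeps the remainder in the state.

## 3. THE POSSIBLE RATES

Let $Y$ be a pushdown strategy. Its nonempty histories form a context-free language. Take a grammar for this language in Greibach normal form, with no useless nonterminals [HOPC79]. Say it has $N$ nonterminals, and its productions have the form $A\to aB_1\cdots B_j$ with $0\le j\le b$.

We regard each application of a production as one node of a derivation tree. The word of a tree is read from its nodes in preorder, so its length is the number of nodes. The *height* is the number of nodes on a longest branch. A *pump* at $A$ is a nonempty partial tree for a derivation $A\Rightarrow^+uAz$, where $u$ and $z$ are terminal words. Necessarily $u$ is nonempty.

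Form a directed graph $G$ on the nonterminals. Each production $A\to aB_1\cdots B_j$ and each $i\le j$ give an edge from $A$ to $B_i$, whose *sides* are $B_1,\dots,B_{i-1}$. A *reading* of this edge is a word $aw_1\cdots w_{i-1}$, with $w_l$ derived from $B_l$. A reading of a path is a concatenation of readings of its edges. Every reading of an infinite path from the start symbol is a play. Since there are infinitely many histories, $G$ has a cycle.

Call a nonterminal *inner* if it is a side of an edge on a cycle, or is reachable in $G$ from such a side. By going repeatedly around that cycle we obtain, for each inner $A$, fixed words $x,y,z$ such that
$$x\,(yw_1z)(yw_2z)(yw_3z)\cdots\tag{1}$$
is a play whenever all the $w_i$ are derived from $A$.

The following finitely many words will be called *basic*:

- the readings of simple cycles of $G$ in which each side is expanded by a tree of height at most $N$;
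- the words $uz$ given by pumps of height at most $N+1$ at inner nonterminals.

Let $\lambda$ be the largest value of $\mathrm{pay}(w)/|w|$ over basic words $w$. For now we compute costs and shortfalls with $\lambda$ in place of $v$. We shall see that the two are equal. Every basic word has nonnegative cost, and at least one has cost zero.

Consider a tree with an inner root and height greater than $N$. It has a subtree of height $N+1$, and some branch of that subtree repeats a nonterminal. Removing the resulting pump does not increase the cost. Consequently the words derived from an inner $A$ have a least cost $m(A)$, attained by a tree of height at most $N$.

For inner $A$, the *slack* of a production $A\to aB_1\cdots B_j$ is
$$c(a)+m(B_1)+\dots+m(B_j)-m(A)\ \ge\ 0 .$$
The cost of a tree with root $A$ is $m(A)$ plus the total slack of its nodes. The cost $c(uz)$ of a pump is just its total slack. A production or derivation with no slack is *tight*.

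An edge of $G$ is *proper* if all its sides are inner. Its *weight* is then the least cost of a reading. Edges on cycles are proper, as are edges leaving inner nonterminals. The weight of a simple cycle is the cost of a basic word, so no cycle has negative weight.

Next we attach a tree to a play $\pi$, in the manner of Boasson and Nivat [BOAS80]. Each $\pi_t$ has a leftmost derivation of $t$ steps. By König's lemma there is an infinite leftmost derivation producing $\pi$. Number the nodes of its tree in order of application, so that node $t$ carries the $t$th letter.

This tree has an infinite branch, the *spine*, and nothing to the right of the spine is ever expanded. Choose a spine node $t_0$ below which all spine edges lie on cycles of $G$. Every node $t\ge t_0$ is in the subtree of $t_0$. Let $\ell_t$ be the number of edges on the branch from $t_0$ to $t$. The complete subtrees hanging to the left of this branch are the *side trees* of $t$. Their roots are inner, because the branch can leave the spine only by entering a side of a spine edge. Let $s_t$ be the number of nodes with positive slack in these trees.

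**Lemma 1.** *On every play the costs $c(\pi_t)$ are bounded below. If $G$ has no cycle of weight zero, there is a $\delta>0$, independent of the play, such that*
$$c(\pi_{t-1})\ge\delta(\ell_t+s_t)-K\qquad(t\ge t_0),$$
*where $K$ may depend on the play.*

**Proof:** The letters $t_0,\dots,t-1$ are a reading of a path of $\ell_t$ proper edges. Their cost is the weight of this path plus the total slack of the side trees. The path decomposes into simple cycles, each with at most $N$ edges, and a path with fewer than $N$ edges. Since cycle weights and slacks are nonnegative, the first assertion follows. For the second, choose $\delta$ so that every simple cycle has weight at least $N\delta$ and every positive slack is at least $\delta$. $\square$

In the absence of a zero cycle, then, a good defense must use shallow trees that are nearly tight. We need to know how large such trees can be. The analysis is a form of the growth-rate argument of Aho and Ullman [AHO71]; see [GALL25] for a recent treatment.

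Draw an arrow from an inner $A$ to each nonterminal on the right of a tight production for $A$. Call the strongly connected components *classes*. We assign a *rank* to each class $\mathcal K$, and to its members, working upward from the bottom.

If a tight production for a member of $\mathcal K$ has two occurrences of members of $\mathcal K$ on its right, the rank is $\infty$. Otherwise, give each tight production for a member of $\mathcal K$ a score. The score is the largest rank of a nonterminal outside $\mathcal K$ on its right (zero if there is none), increased by one if a member of $\mathcal K$ also occurs there. The rank of $\mathcal K$ is the highest score.

We shall also need the shape of certain long words that depend on a parameter $d$. A family of words is *plain* if it is a fixed product of constant words and $d$th powers of constant words. A *$0$-nest* is a constant nonempty word. An *$h$-nest* is a family
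$$W(d)=\alpha(d)\,\bigl(p\,W'(d)\,q\bigr)^d\,\beta(d),$$
where $W'$ is an $(h-1)$-nest, $p$ and $q$ are constant, and $\alpha$ and $\beta$ are plain. Its length is at least $d^h$.

**Lemma 2.** *Let $A$ be inner and let $h\ge0$ be an integer.*

*a) If $A$ has rank $h$, its tight trees of height at most $d$ have $O(d^h)$ nodes.*

*b) If $A$ has rank at least $h$, there is an $h$-nest $W$ such that $W(d)$ has a tight tree with root $A$ and height $O(d)$.*

*c) If some rank is infinite, some inner $B$ has a tight derivation $B\Rightarrow^+uBu'Bu''$, with $u,u',u''$ terminal words.*

**Proof:** a) Use induction on the classes. The nodes belonging to the class of $A$ form a single path from the root, of at most $d$ nodes. If $h=0$ it has only one node. All subtrees hanging from the path have roots in lower classes. These roots have rank at most $h$ at the last node of the path, and at most $h-1$ at the other nodes. The bound follows.

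b) Use induction on $h$. For $h=0$ take any tight tree. Let $h\ge1$. By the definition of rank, we can follow arrows from $A$ to some $A'$ that has a tight production of the following kind. Its right side contains a member of the class of $A'$ and, if $h\ge2$, a further occurrence of a nonterminal $B$ of rank at least $h-1$.

Expanding all other nonterminals tightly, we get a tight derivation $A\Rightarrow^*eA'e'$. For $h\ge2$ we also get a tight derivation
$$A'\Rightarrow^+pBq\,A'\,u\qquad\text{or}\qquad A'\Rightarrow^+u\,A'\,pBq .$$
Apply it $d$ times, expand each $B$ by its $(h-1)$-nest $W'(d)$, and finish with a least-cost word $w$ for $A'$. The result is
$$e\,(pW'(d)q)^d\,w\,u^d\,e'\qquad\text{or}\qquad e\,u^d\,w\,(pW'(d)q)^d\,e',$$
and its tree has height $O(d)$. For $h=1$, iterate a tight pump at $A'$ in the same way. Its nonempty left word serves as the $0$-nest.

c) A lowest class of infinite rank has a tight production with two members of the class on its right. Each of them leads back by arrows to the left side. $\square$

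**Theorem 1.** *Every pushdown strategy in a finite game has rate $1$, $\log n$, or $n^{1/k}$ for an integer $k\ge2$. The rate is $1$ if and only if there is a finite-state optimal defense. For rational payoffs, the rate and $v$ can be computed in polynomial time from the strategy and the payoff matrix.*

**Proof:** Lemma 1 gives $v\le\lambda$. In each case below we construct a play whose costs are $o(n)$, so $v=\lambda$.

Suppose $G$ has a cycle of weight zero. Repeating a least-cost reading of it gives an ultimately periodic play with bounded shortfall. The rate is $1$, and the defense is finite-state.

Now suppose there is no such cycle. A basic word of cost zero must then come from a tight pump, so the largest rank $\rho$ is at least one. We show that the rate is $n^{1/(\rho+1)}$ if $\rho$ is finite and $\log n$ otherwise.

*Upper bound.* Suppose the words $W(d)$ have tight trees of height $O(d)$ with a fixed inner root $A$. By (1),
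$$x\,(yW(2)z)(yW(3)z)(yW(4)z)\cdots\tag{2}$$
is a play. Every block has the same cost $c(y)+m(A)+c(z)$. A proper prefix of $W(d)$ is a least-cost reading of a path of $O(d)$ proper edges, so it costs $O(d)$. The shortfall through the block containing $W(d)$ is therefore $O(d)$.

It follows that (2) has shortfall $O(n^{1/(h+1)})$ whenever $|W(d)|=\Omega(d^h)$. For finite $\rho$, Lemma 2b provides such words with $h=\rho$. For infinite $\rho$, iterating the derivation of Lemma 2c to depth $d$ gives $|W(d)|\ge2^d$, and the shortfall is $O(\log n)$.

*Lower bound.* Let $g(d)$ be the largest size of a tight tree with inner root and height at most $d$. Take any play and any $n\ge t_0$, and put $d=(\Delta(n)+K)/\delta$. By Lemma 1, $\ell_t+s_t\le d$ for $t_0\le t\le n+1$.

The nodes $t_0,\dots,n$ consist of at most $d$ ancestors of node $n+1$, together with its side trees. There are at most $bd$ side trees. Each has height at most $d$, since each of its nodes $t$ has $1\le\ell_t\le d$. Together they contain at most $d$ nodes with positive slack. Deleting those nodes leaves at most $2bd$ connected pieces, and each piece can be completed to a tight tree of height at most $d+N$. Hence
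$$n-t_0+1\le 2d+2bd\,g(d+N).$$
The right side is $O(d^{\rho+1})$ for finite $\rho$, by Lemma 2a, and is always $2^{O(d)}$. The constants in these two estimates do not depend on the play. This proves the lower bound.

If a finite-state defense is optimal, its play is ultimately periodic and its period has cost zero. The rate is then $1$. Conversely, rate $1$ occurs only when $G$ has a zero cycle, and in that case we found a finite-state optimal defense.

*Computation.* The grammar can be constructed in polynomial time [HOPC79, BLUM99]. Given a rational $\lambda'$, compute costs using $\lambda'$. Dynamic programming finds the least cost $m_j(A)$ of a tree of height at most $j$, for inner $A$ and $j\le N+1$.

We claim that $\lambda'\ge\lambda$ exactly when $m_N=m_{N+1}$ and the edge weights computed from $m_N$ give no negative cycle. Necessity follows by removing pumps, as above. Conversely, these conditions make all slacks and cycle weights nonnegative, so every basic word has nonnegative cost.

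Basic words have at most exponential length, so $\lambda$ is a rational number with polynomially many bits. Binary search followed by continued fractions recovers it. We can then test for a zero cycle, list the tight productions and compute the ranks. $\square$

A single counter allows far fewer possibilities.

**Theorem 2.** *Every real-time CM strategy in a finite game has rate $1$ or $\sqrt n$.*

**Proof:** We first reduce to integer costs. The presence of a zero cycle and the ranks depend only on the signs of $c(w)-c(w')$ for finitely many pairs of words. Include among these the pairs consisting of a basic word and the empty word. These sign conditions are homogeneous linear equations and strict inequalities in the letter costs, with integer coefficients. They therefore have an integer solution $c'$. With payoffs $-c'$, the same strategy has $v=0$, costs $c'$, and the same rate.

Suppose the rate is not $1$. If $xu^\omega$ is a play then $c(u)\ge1$, since a negative cost contradicts Lemma 1 and cost zero gives rate $1$.

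Take any play. The costs $c(\pi_0),\dots,c(\pi_n)$ take at most $d=\Delta(n)+O(1)$ different values. A segment between two equal configurations of $Y$ can be repeated forever, so it has positive cost. Thus each configuration occurs at most $d$ times up to time $n$.

Let $Y$ have $s$ states, and suppose its counter equals $j$ at a time $t\le n$. For $1\le i\le j$, let $t_i$ be the last time up to $t$ at which the counter equals $i$. The counter is positive from $t_1$ through $t$. If the states at two of the times $t_i$ agree, the segment between them can again be repeated forever. Each state therefore occurs at most $d$ times among the $t_i$, and $j\le sd$.

It follows that $n+1\le ds(sd+1)$. Every defense thus has shortfall $\Omega(\sqrt n)$, and Theorem 1 gives the result. $\square$

## 4. LIMITS ON DEFENSES

We now realize all the rates in the Prisoner's Dilemma. The functions $n^{1/k}$ and $\log n$ are familiar as pushdown space complexities of particular languages [GABA84], and our examples use the same principle of nesting. Define languages recursively by
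$$Z_0=\{\text{empty word}\},\qquad Z_i=CD\ \cup\ CZ_{i-1}Z_iD,\qquad Z_\infty=CD\ \cup\ CZ_\infty Z_\infty D .$$
For $2\le k\le\infty$, call a sequence of moves *lawful* if it is a prefix of a word in $(CZ_{k-1})^*$, where $\infty-1=\infty$. An infinite sequence is lawful if all its prefixes are.

**Strategy $Y_k$:** Cooperate as long as the moves of $X$ are lawful. Afterward, defect forever.

The letter following the first $C$ of a word of $Z_i$ determines which alternative applies. A deterministic pushdown automaton can therefore parse the moves and detect the first violation. The strategy $Y_2$ is TOLL, and is a real-time CM.

Read $C$ and $D$ as opening and closing brackets. The first $C$ of each block is never matched. The *excess* of a word is its number of $C$'s minus its number of $D$'s. For a lawful word this is the number of blocks begun plus the current nesting depth within the last block.

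**Lemma 3.** *If a lawful word contains $u^d$, with $u$ nonempty and $d\ge4$, then $u$ has nonzero excess and some prefix of the word has excess at least $d$.*

**Proof:** If $u$ has excess zero, some cyclic shift $u'$ of it is properly bracketed, and the word contains $u'u'u'$. It then contains three adjacent bracket pairs at the same level. This is impossible, because each pair directly encloses at most two others and the outermost pairs are separated by unmatched $C$'s. So the excess changes by at least $d$ across $u^d$, and it is never negative. $\square$

**Theorem 3.** *In every Prisoner's Dilemma, $Y_k$ has rate $n^{1/k}$ for $2\le k<\infty$, and $Y_\infty$ has rate $\log n$. None of these strategies has an optimal pushdown defense. In particular, there is a CM strategy with no optimal pushdown defense.*

**Proof:** Put $\eta=(T-R)/2$. Relative to the average $(R+T)/2$, a lawful history loses $\eta$ times its excess. An unlawful defense eventually earns at most $P$ per round, so its loss is linear. Hence $v\le(R+T)/2$.

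Let $z_i(d)$ be the greatest length of a word of $Z_i$ with nesting depth at most $d$. We have $z_0(d)=0$ and, for $i\ge1$,
$$z_i(1)=2,\qquad z_i(d)=2+z_{i-1}(d-1)+z_i(d-1).$$
Thus $z_i(d)=\Theta(d^i)$ for finite $i\ge1$, and $z_\infty(d)=2^{d+1}-2$.

Use a longest word of depth at most $d$ in the $d$th block. The excess is then $O(n^{1/k})$, or $O(\log n)$ when $k=\infty$. In particular $v=(R+T)/2$. Conversely, a lawful word whose prefixes have excess at most $d$ has at most $d$ blocks. The last block can be completed within depth $d+1$, so the length of the word is at most $d(1+z_{k-1}(d+1))$. This establishes the rates.

A lawful pushdown defense receives only the input $C$, so its moves are ultimately periodic. By Lemma 3 the period has nonzero excess, which must be positive. The shortfall is therefore linear. $\square$

Lemma 3 also shows that a lawful defense with small shortfall must avoid high powers, with no help from its input. We next bound how long a counter machine can do this.

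We use Rackoff's idea of ignoring large counters [RACK78], and we count configurations by their sorted counter values, as Künnemann et al. do [KUNN23]. To get the exact exponent we add the observation that a deterministic machine cannot reverse a single counter once it has settled into a cycle that increases it.

Consider real-time machines without input, having $s$ states, each labeled with a move. A *run* is a sequence of consecutive configurations, starting anywhere, and its length is the number of configurations. It is *$d$-free* if its word of labels contains no $u^d$ with $u$ nonempty.

**Lemma 4.** *For $r\ge1$ and $d\ge2$, a $d$-free run of an $r$-counter machine with no repeated configuration has length $O(d^{2^{r-1}})$. The constant depends only on $r$ and $s$.*

**Proof:** Let $F_i$ be the supremum of these lengths over machines with $s$ states and $i$ counters. Put $f_0=1$ and $f_i=d^{2^{i-1}}$ for $i\ge1$. Clearly $F_0\le s$. Assume that $F_i=O(f_i)$ for all $i<r$.

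A $d$-free run with $i$ counters and length greater than $F_i$ repeats a configuration among its first $F_i+1$. It is periodic from the first occurrence of that configuration. Consequently every $d$-free run with $i$ counters has length less than $G_i=dF_i$.

Now take a $d$-free run with $r$ counters and no repetition. Consider a time $t$ at distance at least $G=\max_{i<r}G_i$ from both ends. Number the counters so that their values at time $t$ are $x_1\le\dots\le x_r$. We claim that, for $0\le i<r$,
$$x_{i+1}\le F_i,\qquad\text{or else}\qquad i+2\le r\ \text{ and }\ x_{i+2}\le G_i.\tag{3}$$

Suppose not. The counters numbered above $i+1$, if there are any, stay positive throughout $[t-G_i,t+G_i]$. Let $M$ be the machine obtained by keeping the first $i$ counters and answering "nonzero" to all other tests. Within this interval, the run projects to a $d$-free run of $M$ as long as counter $i+1$ is positive. That counter must therefore be zero somewhere in each half of the interval.

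Let $J$ be the maximal interval containing $t$ on which counter $i+1$ is positive. The counter equals one at both ends of $J$. Since it exceeds $F_i$ at time $t$, this time comes after the first $F_i$ positions of $J$. The projected run thus repeats a configuration at positions $a<a'\le F_i+1$ of $J$. From position $a$ to the end of $J$, the counter changes by a fixed amount $\theta$ in every $a'-a$ steps.

If $\theta\le0$, its maximum on $J$ is attained before position $a'$, and so is at most $F_i$. If $\theta>0$, advance from $t$ by whole periods until fewer than $a'-a\le F_i$ steps of $J$ remain. This shows that the final value is at least $x_{i+1}-(F_i-1)>1$. Both cases are contradictory, which proves (3).

By (3), the list $x_1,\dots,x_r$ can be divided from left to right into single entries $x_{i+1}\le F_i$ and pairs $x_{i+1},x_{i+2}\le G_i$. Let $V_i$ count the lists of length $i$ that have such a division. Then $V_0=1$, $V_1=O(1)$, and
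$$V_{i+1}=O\bigl(V_if_i+V_{i-1}(df_{i-1})^2\bigr)\qquad(1\le i<r).$$
This gives $V_2=O(d^2)$ and $V_3=O(d^4)$. For $i\ge3$ we have $d^2\le f_{i-1}$, so inductively
$$V_{i+1}=O(f_i^2+d^2f_{i-1}^3)=O(f_{i+1}).$$
The configurations of the run are distinct, so its length is at most $2G+s\,r!\,V_r=O(df_{r-1}+f_r)=O(f_r)$. $\square$

**Theorem 4.** *Let $r\ge1$ and $2\le k\le\infty$. Every real-time $r$-counter defense against $Y_k$ has shortfall $\Omega(n^{1/2^{r-1}})$.*

**Proof:** An unlawful defense has linear shortfall. A lawful one has constant input. If it ever repeats a configuration, it is ultimately periodic and again has linear shortfall. Otherwise put $d=4+\lfloor\Delta(n)/\eta\rfloor$. By Lemma 3 its first $n$ configurations form a $d$-free run, and Lemma 4 gives $n=O(d^{2^{r-1}})$. $\square$

Notice that no fixed number of real-time counters attains the rate of $Y_\infty$.

## 5. COMBINING FEW COUNTERS WITH SMALL SHORTFALL

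Fischer, Meyer and Rosenberg [FISC67] showed that each additional counter lets a machine generate some sequences faster. Lipton [LIPT76] used a bounded number of additional counters to square the length of a computation. To match Theorem 4 we must square with a single additional counter, while producing moves throughout.

A *routine* is a counter program with two distinguished *base* counters. It is called with a parameter $d$ in one base counter and zero in all its other counters, and it returns them to this condition. It emits a nonempty sequence of *ticks*, each with a label from a finite set. The number of steps before the first tick, between ticks and after the last tick is bounded independently of $d$. By running ahead, the caller can tell whether a tick is the last.

The simplest routine is a *transfer*. It moves $d$ from one base counter to the other, emits a tick for each unit, and then exchanges the names of the two counters.

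Suppose a call emits $\tau$ ticks, and an additional counter, the *marker*, holds $j$ with $1\le j\le\tau$. To *reflect* the marker, decrease it at each tick until it is zero, and increase it at each later tick. The caller learns the label of the $j$th tick and whether $j=\tau$. The marker ends at $\tau-j$.

**Theorem 5.** *Let $Y$ be a pushdown strategy in a finite game.*

*a) If $Y$ has rate $\log n$, then for each $r\ge2$ some real-time $r$-counter defense has shortfall $O(n^{1/2^{r-1}})$.*

*b) If $k\ge2$ and the rate of $Y$ is $O(n^{1/k})$, then some real-time defense with $2+\lceil\log_2(k-1)\rceil$ counters has shortfall $O(n^{1/k})$.*

*In particular, every pushdown strategy has an optimal defense with two real-time counters.*

**Proof:** Rate $1$ needs no counters, so assume the rate is unbounded. We construct routines that print suitable words $W(d)$ with bounded delay. Calling such a routine for $d=2,3,\dots$ produces the play (2). The defense makes $X$'s moves in this play and ignores its input. By Section 2 it can be run in real time.

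a) Define *terms* as follows: $\bullet$ is a term, and $[e\,|\,e']$ is a term whenever $e$ and $e'$ are. Take the derivation of Lemma 2c. Replace the symbols $[$, $|$, $]$ by $u,u',u''$, and replace $\bullet$ by a least-cost word for $B$. A term of depth $O(d)$ becomes the word of a tight tree of height $O(d)$. It is therefore enough to print, using $r$ counters, terms $E_r(d)$ of depth $O(d)$ with $\Omega(d^{2^{r-1}-1})$ leaves.

For terms $e_1,\dots,e_d$, let $\mathrm{Zig}(e_1,\dots,e_d)$ be the term $H_d$ defined by
$$H_0=\bullet,\qquad H_i=[\,e_i\,|\,[\,H_{i-1}\,|\,e_i\,]\,].$$
From left to right it lists $e_d,\dots,e_1,\bullet,e_1,\dots,e_d$, with fixed punctuation around the entries in each half. Put
$$E_2(d)=\mathrm{Zig}(\bullet,\dots,\bullet),\qquad U_r(d)=\mathrm{Zig}(E_r(1),\dots,E_r(d)),$$
each with $d$ arguments. Obtain $E_{r+1}(d)$ by replacing every leaf of $E_r(d)$ with $U_r(d)$.

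For fixed $r$ the depth of $E_r(d)$ is $O(d)$. Its number of leaves $\tau_r(d)$ satisfies
$$\tau_2(d)=2d+1,\qquad \tau_{r+1}(d)\ge\tau_r(d)\sum_{i\le d}\tau_r(i),$$
so $\tau_r(d)=\Omega(d^{2^{r-1}-1})$. By induction on $r$, the punctuation before the first leaf is independent of $d$, and every stretch of punctuation has bounded length. We treat each leaf as a tick, labeled with the punctuation that follows it.

Two transfers print $E_2(d)$. Given a routine for $E_r$, we print $E_{r+1}(d)$ in $\tau=\tau_r(d)$ *sweeps*, after the fixed opening punctuation of $E_r$. Sweep $j$ prints $U_r(d)$ by making calls with parameters $d,\dots,1,1,\dots,d$. It then prints the label of the $j$th tick of $E_r(d)$. One new marker keeps track of both $j$ and $d$, as follows.

1. In sweep 1 the marker stays at zero during the first call. In sweep $j>1$ it starts at $\tau-(j-1)$ and is reflected during the first call. In either case, adding one now makes it $j$.
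2. During the calls with parameters $d-1,\dots,1$, increase the marker at every tick. A zero test on the base counters detects the end of this descent.
3. Print the central leaf. Then make calls with parameters $1,2,\dots$, decreasing the marker at every tick. It reaches zero exactly at tick $j$ of the call with parameter $d$. This identifies the last call of the sweep, supplies the required label, and tells whether $j=\tau$.
4. Increase the marker at the remaining ticks of that call, leaving it at $\tau-j$.

After sweep $\tau$ the marker is zero and the base counters hold $d$ and zero. All delays are bounded, so this is a routine for $E_{r+1}$ with $r+1$ counters.

b) Put $h=k-1$. By the proof of Theorem 1, some rank is at least $h$. It suffices to print the $h$-nest of Lemma 2b. For $d\ge2$, let $\nu(t)$ be the largest $i$ such that $d^i$ divides $t$. Unfolding the nest gives
$$W(d)=\alpha(d)\prod_{t=1}^{d^h}\bigl(w\,g_{\nu(t)}(d)\bigr).$$
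Here $w$ is the underlying $0$-nest, $g_0$ is constant, and $\alpha,g_1,\dots,g_h$ are plain. Indeed, exactly $\nu(t)$ levels of the nest end after the $t$th copy of $w$, and those levels begin again unless $t=d^h$.

We construct routines $Q_j$ whose ticks have labels $\nu(1),\dots,\nu(d^j)$. A transfer gives $Q_1$. For $1\le j'\le j$, we obtain $Q_{j+j'}$ from $Q_j$ using one new marker. The new routine calls $Q_j$ a total of $d^{j'}$ times and adds $\nu(t)$ to the last label of call $t$. It remains to find $\nu(t)$ during that call.

Put $\tau=d^j$. At the start of call $t$ the marker will hold $t$ if $t$ is odd and $\tau-t$ if $t$ is even. If it holds zero, then $t=\tau$ and $\nu(t)=j$. Otherwise reflection reveals $\nu(t)$, since $\nu(\tau-t)=\nu(t)$ for $0<t<\tau$.

If $\nu(t)=j'$, this is the last call, and we leave the marker at zero once it is there. Otherwise we finish the reflection, and then subtract one if $t$ is odd or add one if $t$ is even. This prepares the marker for call $t+1$.

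Thus $Q_h$ uses $2+\lceil\log_2h\rceil$ counters. At each of its ticks we print $w\,g_{\nu(t)}(d)$. When the label is zero this is a constant word. When the label is positive a transfer has just ended, so the base counters hold $d$ and zero. We suspend $Q_h$ and print each nonempty $d$th power in $g_{\nu(t)}$ by a further transfer. The initial word $\alpha(d)$ is printed in the same way. All delays are bounded, which proves (b).

The last assertion is the case $k=2$ of (b), which applies to every pushdown strategy by Theorem 1. $\square$

Theorems 4 and 5a show that the best shortfall of a real-time $r$-counter defense against $Y_\infty$ is $\Theta(n^{1/2^{r-1}})$ for every $r\ge1$. (For $r=1$ the upper bound is trivial.)

They also show, with Theorem 5b, that the least number of real-time counters sufficient to attain the rate of every pushdown strategy of rate $n^{1/k}$ lies between
$$1+\lceil\log_2k\rceil\qquad\text{and}\qquad 2+\lceil\log_2(k-1)\rceil .$$
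These bounds agree when $k-1$ is a power of two. In the other cases they differ by one, and we have not determined which is correct.
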